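\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Posterior Sampling Under a Log-Concave Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turning a diffusion model for a prior $p(x)$ into a sampler for the posterior given $y=Ax+\xi$ is intractable in general. Xun, Gupta and Price showed that it is possible when $p$ is log-concave and the score error is polynomially small in the dimension.

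We show that neither condition is needed. It suffices that $p\le K\cdot P$ for some strongly log-concave density $P$, to which the algorithm has no access. The prior itself may be disconnected, with arbitrarily many modes. The error of our sampler is at most an absolute constant times the error of the diffusion model. Its running time is polynomial in $K$ and the dimension at bounded signal-to-noise ratio, and quasi-polynomial in general. For mixtures of strongly log-concave distributions, a variant runs in polynomial time at every signal-to-noise ratio, with dimension-free error. Finally, given a Gaussian warm start of standard deviation $\sigma$, log-concavity on balls of radius $O(\sigma\sqrt d)$ suffices, and this radius is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

A diffusion model learns the scores of noisy versions of a distribution $p(x)$ on $\R^d$. If these are accurate in $L^2$, it can sample from $p$, whatever the shape of $p$~\cite{CCL,BDDD}. Inverse problems ask for more. We observe
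\[
 y=Ax+\xi,\qquad \xi\sim\cN(0,\eta^2I_m),
\]
and want a sample from the posterior $p(x\mid y)$. Statistically, nothing is lost: if the model is within $\eps$ of $p$ in total variation, its posterior is within $2\eps$ of the true one on average. The obstacle is computational. If one-way functions exist, no polynomial-time algorithm works for all priors~\cite{GJPPX}.

Xun, Gupta and Price~\cite{XGP} asked which priors escape this barrier. They gave a polynomial-time sampler for strongly log-concave priors with Lipschitz scores. They extended it to priors that are nearly log-concave in a large ball around a warm start, and suggested that localizing $x$ may be the only hard part of the problem.

Their hypotheses are fragile in two ways. First, log-concavity can be destroyed by deleting an arbitrarily small part of the distribution. Second, the $L^4$ score error has to be polynomially small in $d$ and $m$, so a model that generates excellent unconditional samples may still be far too inaccurate. These are two forms of one problem, because a learned model of a log-concave prior is only \emph{statistically} close to log-concave.
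\begin{quote}
\emph{Is statistical closeness to a log-concave distribution enough for posterior sampling?}
\end{quote}

\subsection{Our Results}

We show that a weak, one-sided form of closeness is enough. Our only accuracy assumption is the one that makes unconditional sampling work.

Fix noise variances $t_1>\dots>t_n>0$. A \emph{path} is a tuple $\omega=(x_{t_1},\dots,x_{t_n},x)$. For a density $P$ on $\R^d$, let $\bar P$ be the density of the path when $x\sim P$ and $x_t-x$ is an independent Brownian motion.

\begin{assumption}[Unconditional accuracy]\label{ass}
We have a Markov chain that generates $x_{t_1},\dots,x_{t_n},x$ in this order. Its initial and transition densities are positive, and can be sampled and evaluated. Its path density $Q$ satisfies $\|\sqrt Q-\sqrt{\bar p}\|_{L^2}\le\eps$.
\end{assumption}

This implies $\TV(Q,\bar p)\le\eps$. The usual diffusion sampler satisfies it with $\eps^2$ equal to the weighted squared $L^2$ score error plus initialization and discretization terms; see~\eqref{eq:ddpm}. We measure cost in \emph{passes}. A pass samples a path or evaluates its density, so it costs as much as one unconditional sample. All other work is polynomial per pass, in exact real arithmetic.

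A density $P$ is $\alpha$-strongly log-concave if $P(x)e^{\alpha\|x\|^2/2}$ is log-concave. It need not be smooth or have full support.

\begin{definition}
The prior $p$ has an \emph{$(\alpha,K,\Delta)$-envelope} if there are $\alpha$-strongly log-concave probability densities $P_1,\dots,P_K$, not necessarily distinct, with $\int(p-P_1-\dots-P_K)_+\le\Delta$.
\end{definition}

The algorithm is given $\alpha$, $K$, a bound $r^2\ge\E_p\|x\|^2$, and a tolerance $0<\delta\le10^{-3}$. It knows nothing else about the $P_k$. Define the signal-to-noise ratio and a size parameter by
\[
 \rho=\frac{\|A\|}{\eta\sqrt\alpha},\qquad
 M=\frac{Km(2+\rho)}{\delta}\log\Big(2+\frac{r\|A\|}{\eta}\Big).
\]
We assume throughout that the grid covers the relevant scales: $t_1\ge16/\alpha$, $t_n\le\frac14\min\{1/\alpha,\eta^2/\|A\|^2\}$, and $t_k\le1.001\,t_{k+1}$ for $k<n$.

\begin{theorem}[Posterior sampling under an envelope]\label{thm:main}
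Suppose that Assumption~\ref{ass} holds and $p$ has an $(\alpha,K,\Delta)$-envelope. Algorithm~\ref{alg} uses $M^{O(\log(2+\rho))}$ passes in expectation and samples from a distribution $\wh p(x\mid y)$ with
\[
 \E_y\big[\TV(\wh p(x\mid y),p(x\mid y))\big]\lesssim\eps+\Delta+\delta .
\]
\end{theorem}

All implied constants are absolute. In particular, the model error $\eps$ is not multiplied by any function of $d$, $m$, $K$ or $\rho$. The theorem covers the following priors.
\begin{itemize}
\item A strongly log-concave distribution conditioned on an \emph{arbitrary} event of probability at least $1/K$.
\item Any $p$ with $\KL(p\,\|\,P)\le H$ for a strongly log-concave $P$. Markov's inequality gives $K=\lceil e^{(H+1)/\delta}\rceil$ and $\Delta=\delta$.
\item Any $p\le KP$ with $P$ merely log-concave, such as the uniform law on a $1/K$ fraction of a convex body. Multiplying $P$ by $e^{-\delta\|x\|^2/2r^2}$ and normalizing gives a $(\delta/r^2,2K,\delta)$-envelope.
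\end{itemize}

\paragraph{Polynomial time at every signal-to-noise ratio.}
The factor $\log(2+\rho)$ in the exponent is the depth of a recursion. When the prior is itself a log-concave mixture, the recursion can be dropped at the price of a second-order error term.

\begin{theorem}[Posterior sampling without recursion]\label{thm:poly}
Suppose that Assumption~\ref{ass} holds and $p\ge\sum_{k=1}^Kw_kP_k$, where the $P_k$ are $\alpha$-strongly log-concave densities, $w_k\ge0$ and $\sum_kw_k\ge1-\Delta$. Algorithm~\ref{alg} with a single checkpoint uses $M^{O(1)}$ passes in expectation and achieves
\[
 \E_y\big[\TV(\wh p(x\mid y),p(x\mid y))\big]\lesssim\eps+\rho\eps^2+\Delta+\delta .
\]
\end{theorem}

The case $K=1$ is the setting of~\cite[Theorem~1.1]{XGP}, now without smoothness, fourth moments, or any dependence of the error on the dimension.

\paragraph{Local log-concavity.}
Given a warm start $x_0=x+\cN(0,\sigma^2I_d)$, the local result of~\cite{XGP} needs Hessian bounds on balls of radius $\sigma\cdot\mathrm{poly}(d,m,\sigma\|A\|/\eta,1/\delta)$. We need only a radius comparable to the error of the warm start, and only approximate concavity in value.

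\begin{theorem}[Posterior sampling with a warm start]\label{thm:local}
Let Assumption~\ref{ass} hold, let $\sigma^2$ be a grid level, and let $R\ge2\sigma(\sqrt d+\sqrt{2\log(1/\delta)})$. Suppose that, with probability $1-\delta$ over $x'\sim p$, the function $\log p(x)-\|x\|^2/4\sigma^2$ is uniformly within $H$ of a concave function on $B(x',R)$. Define $\rho$ and $M$ using $\alpha=1/(2\sigma^2)$, $K=\lceil e^{2H}\rceil$ and $r=\sigma\sqrt{d/\delta}$.

Given $y$ and $x_0=x+\cN(0,\sigma^2I_d)$, one can sample from $p(x\mid x_0,y)$ with expected total variation error $O(\eps+\delta)$ in $M^{O(\log(2+\rho))}$ expected passes. If $H=0$, one can also achieve error $O(\eps+\rho\eps^2+\delta)$ in $M^{O(1)}$ expected passes.
\end{theorem}

\paragraph{Compressed sensing.}
If the warm start is computed from $y$, we obtain the posterior $p(x\mid y)$ itself. So for these priors, sampling does reduce to localization.

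\begin{corollary}\label{cor:cs}
Suppose that an algorithm computes from $y$ a point within distance $\delta\sigma$ of $x$ with probability $1-\delta$. Under the hypotheses of Theorem~\ref{thm:local}, one call to it suffices to sample from $p(x\mid y)$ with the same errors and costs.
\end{corollary}

\paragraph{Optimality.}
The polynomial dependence on $K$ and the radius $\sigma\sqrt d$ are both necessary for algorithms that access $p$ through its scores.

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $c,w>0$ with the following property. Let $d$ be large and even. Fix a grid with at most $e^{cd}$ levels, and an algorithm that makes at most $e^{cd}$ score queries at these levels. Let $y$ be the first $d/2$ coordinates of $x$ plus $\cN(0,w^2I)$, and let $x_0=x+\cN(0,I_d)$. There are a mixture $p$ of $K=500^d$ Gaussians of covariance $w^2I_d$, with $\E_p\|x\|^2\lesssim d$, and score estimates of squared $L^2$ error at most $e^{-cd}$ at every level, such that:
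\begin{enumerate}[(i)]
\item with probability $1-e^{-cd}$ over $x'\sim p$, the density $p$ is log-concave on $B(x',c\sqrt d)$;
\item given $(x_0,y)$, the algorithm has expected total variation error at least $0.9$ from $p(x\mid x_0,y)$.
\end{enumerate}
The same holds with $x_0$ omitted.
\end{theorem}

This prior has a $(w^{-2},K,0)$-envelope, for which $\rho=1$. So at bounded signal-to-noise ratio, the dependence on $K$ in Theorem~\ref{thm:main} is optimal up to the constant in the exponent. We do not know whether the factor $\log(2+\rho)$ is necessary. Our exponents are large and we have not optimized them. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\caption{Summary of the guarantees, omitting the additive terms $\delta$ and $\Delta$.}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Setting & Error & Cost\\
\midrule
Theorem~\ref{thm:main} & log-concave envelope & $O(\eps)$ & $M^{O(\log(2+\rho))}$\\
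Theorem~\ref{thm:poly} & log-concave mixture & $O(\eps+\rho\eps^2)$ & $M^{O(1)}$\\
Theorem~\ref{thm:local} & warm start, radius about $2\sigma\sqrt d$ & as above & as above\\
Theorem~\ref{thm:lower} & warm start, radius $c\sigma\sqrt d$ & below $0.9$ & needs $e^{\Omega(d)}=K^{\Omega(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Background}

We identify measures with their densities and write $\mu\wedge\nu$ for the pointwise minimum. The score of $p*\cN(0,tI_d)$ is $s_t$, and its estimate is $\wh s_t$.

\paragraph{Unconditional sampling.}
Put $t_{n+1}=0$ and $h_k=t_k-t_{k+1}$. The usual sampler draws $x_{t_1}\sim\cN(0,t_1I)$ and then $x_{t_{k+1}}\sim\cN(x_{t_k}+h_k\wh s_{t_k}(x_{t_k}),h_kI)$. Its standard analyses bound a divergence between path laws~\cite{CCL,BDDD}. For instance,
\begin{equation}\label{eq:ddpm} \|\sqrt Q-\sqrt{\bar p}\|_{L^2}^2\le\KL(\bar p\,\|\,Q)\le
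 \frac12\sum_kh_k\,\E\|\wh s_{t_k}-s_{t_k}\|^2+\frac{r^2}{2t_1}+\frac{\max_kh_k}{2}\,\E_p\|s_0\|^2 .
\end{equation}
Indeed, the Gaussian log-Sobolev inequality bounds the contribution of step $k$ by $\frac{h_k}2\E\|s_{t_{k+1}}(x_{t_{k+1}})-\wh s_{t_k}(x_{t_k})\|^2$, and $s_{t_k}(x_{t_k})$ is a martingale in $k$.

\paragraph{Posterior sampling.}
The closest work is~\cite{XGP}. We take from it the idea of annealing through posteriors of noisier copies of $y$. Other guarantees bound a susceptibility of the prior~\cite{BH}, depend on the spectral gap of a Gibbs sampler~\cite{XC}, or treat sparse priors under incoherent measurements~\cite{LXC}. General quadratic rewards are studied in~\cite{MRR}. We use the observation behind the tilted transport of~\cite{BH} that $y$ is also a linear measurement of a slightly noisy copy of $x$.

\paragraph{Sampling beyond log-concavity.}
Densities within a \emph{two-sided} factor of a log-concave density are classical~\cite{AK}, because such a bound preserves isoperimetry. A one-sided bound does not. Simulated tempering~\cite{MP,GT} and sequential Monte Carlo have been analyzed for mixtures whose weights stay large along the annealing path~\cite{GLR,LS}. Here no such decomposition is assumed. We construct one in the analysis, separately for each scale and each measurement.

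Several other ingredients have earlier sources. Alternating noising and denoising is the proximal sampler~\cite{LST}, and~\cite{Wai} splits sampling into well-conditioned problems across scales. Metropolis corrections on diffusion paths appear in~\cite{CLY}. Backtracking as a defense against imperfect estimates is from~\cite{SJ,RSS}. Cutting a graph into expanders is from~\cite{KVV}, and the principle that hypercontractivity limits the number of slow modes underlies~\cite{Mic}.

\paragraph{Comparison with Computational Lower Bounds.}
Theorem~\ref{thm:main} constrains all hard instances. If posterior sampling to constant accuracy takes time $\exp(d^{\Omega(1)})$ with polynomially bounded parameters, then the prior is at KL divergence $d^{\Omega(1)}$ from every log-concave distribution. Theorem~\ref{thm:lower} is an oracle version of the construction in~\cite{GJPPX}, in which noise erases a code before the code becomes hard to decode. We use a random code, as in~\cite{XP}, to separate the components by $\Omega(\sqrt d)$.

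\section{Techniques}

This section explains the algorithm informally and then states it.

\subsection{Walls and Blocks}

Delete $k$ orthogonal slabs of width about $1/k$ from a log-concave distribution. A constant fraction of the mass remains, but it is divided into $2^k$ cells that local moves cannot leave. Score errors can create the same walls. We cannot cross them by following the envelope, because we do not know it.

Suppose that we could instead add noise of variance $16/\alpha$ and then denoise conditionally on $y$. Under the envelope, this move leaves any small set with high probability. On a dense part of the envelope it may fail to mix, but it can only have polynomially many nearly closed sets of significant mass. We call these sets \emph{blocks}.

\subsection{Few Blocks Are Enough}

Let $y_1,\dots,y_N$ be increasingly accurate versions of $y$. The blocks at level $i$ are determined by $y_1,\dots,y_i$, and the true signal is a sample from every intermediate posterior. Since there are few pairs of blocks, the two blocks containing the true signal at levels $i-1$ and $i$ almost always share a polynomial amount of mass.

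So a chain of overlapping blocks leads from the true signal back to the prior, where the diffusion model gives fresh samples. A reversible walk over the levels can follow every such chain. It never has to move between two blocks of the same level.

\subsection{Recursion Without Error Amplification}

The move that we assumed is itself a posterior sampling problem, now with a warm start. The warm start makes the envelope more strongly log-concave by a constant factor, so we can recurse. After $O(\log(2+\rho))$ rounds the warm start contains all the information in $y$, and plain denoising solves the problem.

Each round makes many recursive calls, so a union bound would multiply errors at every depth. We avoid this by making every move exactly reversible for the posterior of the \emph{model}. Paths on which a recursive call works badly are then simply deleted from the dense part under study. The bound on the number of blocks survives any deletion. Hence the losses at different depths add, and $\eps$ is paid only once.

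\subsection{The Algorithm}\label{sec:alg}

\paragraph{Checkpoints.}
Let $\tau_0=\infty$, and let $\tau_1$ be the smallest grid level that is at least $16/\alpha$. For $j\ge1$, let $\tau_{j+1}$ be the smallest level that is at least $\frac{16}{17}\tau_j$. Stop at the first $\tau_J\le\eta^2/2\|A\|^2$. Then
\begin{equation}\label{eq:check}
 J\lesssim\log(2+\rho),\qquad \frac1{\alpha\tau_J}\lesssim1+\rho^2,\qquad
 \frac1{\tau_{j+1}}-\frac1{\tau_j}\le\frac1{16}\Big(\alpha+\frac1{\tau_j}\Big).
\end{equation}
For this, consecutive grid ratios of at most $1.05$ suffice. The \emph{single checkpoint} version keeps only the last of these levels, so $J=1$ and the third inequality is dropped.

The \emph{prefix of depth $j$} of a path consists of its coordinates $x_t$ with $t\ge\tau_j$. The prefix of depth $0$ is empty.

\paragraph{Measurement levels.}
Write $z=x_{\tau_J}$ and $\Sigma=\eta^2I-\tau_JAA^\top\succeq\frac{\eta^2}2I$. Setting $y=Az+\cN(0,\Sigma)$ gives $(x,y)$ the correct law under $\bar p$. We attach measurements to every measure on paths in this way, keeping its name. Let
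\[
 \wt A=\Sigma^{-1/2}A,\qquad v_*=\frac{m+2r^2\|A\|^2/\eta^2}{\delta^2}\ge\frac{\E_{\bar p}\|\wt Az\|^2}{\delta^2},\qquad s=\frac{\delta}{m^2\log v_*}.
\]
Put $v_i=(1-s)^{i-N}$, where $N$ is minimal with $v_1\ge v_*$. Generate $y_N=\Sigma^{-1/2}y$ and $y_{i-1}=y_i+\cN(0,(v_{i-1}-v_i)I)$ for $i=N,\dots,2$. The likelihood of a path given $y_{\le i}=(y_1,\dots,y_i)$ is proportional to
\[
 \ell_0(\omega)=1,\qquad \ell_i(\omega)=\exp\Big(\frac{\|y_1\|^2}{2v_1}-\frac{\|y_i-\wt Az\|^2}{2v_i}\Big).
\]
For a prefix $a$, which will be clear from context, define
\[
 Z_i=\E_Q[\ell_i\mid a],\qquad Q_i=Q(\cdot\mid a)\,\ell_i/Z_i .
\]
Let $\Gamma_i(\cdot\mid a,x)$ be the law of the remaining coordinates given $(a,x,y_{\le i})$ under Brownian noising. It is an explicit Gaussian that does not depend on the prior.

Finally, set $L=\lceil CKJN(1+\rho)/\delta\rceil=M^{O(1)}$, $\lambda=L^{-C}$ and $T=L^C$, for a large integer constant $C$.

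\begin{algorithm}[t]
\caption{Recursive tempering}\label{alg}
\small
\textsc{Sample}$(y)$. Generate $y_1,\dots,y_N$ and set $c=\textsc{Calibrate}(\emptyset,N)$. Run $\textsc{Walk}(\emptyset,c,*)$ independently $T$ times. Return the endpoint $x$ from the first run that ends at level $N$, or $0$ if there is none.

\medskip
\textsc{Walk}$(a,(c_0,\dots,c_k),\text{start})$, for $a$ of depth $j<J$. The states are a root $*$ and pairs $(i,\omega)$, where $0\le i\le k$ and $\omega$ extends $a$. Before each step, stop with probability $\lambda$ and return the current state. From $*$, move with probability $1/4$ to $(0,\omega)$ with $\omega\sim Q(\cdot\mid a)$, and otherwise stay. From $(i,\omega)$, attempt one of four moves, chosen uniformly.
\begin{itemize}[nosep]
\item \emph{Down.} If $i=0$, go to $*$. Otherwise go to $(i-1,\omega)$ with probability $1\wedge\frac{c_{i-1}\ell_{i-1}(\omega)}{c_i\ell_i(\omega)}$.
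\item \emph{Up.} If $i<k$, go to $(i+1,\omega)$ with probability $1\wedge\frac{c_{i+1}\ell_{i+1}(\omega)}{c_i\ell_i(\omega)}$.
\item \emph{Renoise.} Keep $a$ and $x$, propose the rest from $\Gamma_i(\cdot\mid a,x)$, and apply the Metropolis--Hastings rule for $Q_i$.
\item \emph{Denoise.} Replace $\omega$ by $\textsc{Resample}(b,i,\omega)$, where $b$ is its prefix of depth $j+1$.
\end{itemize}

\medskip
\textsc{Resample}$(a,k,\omega)$. If $a$ has depth $J$, return a draw from $Q(\cdot\mid a)$. Otherwise set $c=\textsc{Calibrate}(a,k)$ and run $\textsc{Walk}(a,c,(k,\omega))$. If it ends at some $(k,\omega')$, return $\omega'$. Otherwise return $\omega$.

\medskip
\textsc{Calibrate}$(a,k)$. Set $c_0=1$. For $i=1,\dots,k$, set $c_i=c_{i-1}$ and run $\textsc{Walk}(a,(c_0,\dots,c_i),*)$ independently $T$ times. If $T_*>0$ runs end at $*$ and $T_i>0$ end at level $i$, multiply $c_i$ by $T_*/T_i$. Return $(c_0,\dots,c_k)$.
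\end{algorithm}

\paragraph{Proof Organization.}
Appendix~\ref{app:exp} bounds the change between levels and proves the expansion properties of the envelope. Appendix~\ref{app:walk} reduces correctness to reaching the root. Appendix~\ref{app:block} shows that a chain of overlapping blocks leads there. Appendix~\ref{app:main} finds these chains and proves the upper bounds. Appendix~\ref{app:lower} proves the lower bound.

\appendix

\section{Noise Schedule and Expansion of the Envelope}\label{app:exp}

\subsection{Consecutive Levels}

Let $q_i=\ell_{i-1}(\omega)/\ell_i(\omega)$. Call $\omega$ \emph{tame} if $\|\wt Az\|^2\le v_1/2$. Under $\bar p$ this fails with probability at most $2\delta^2$.

\begin{lemma}\label{lem:sched}
Fix $\omega$ and take expectations over the measurements.
\begin{enumerate}[(a)]
\item $\E q_i\le2$ for all $i\ge1$. If $\omega$ is tame, then also $\E[1/q_i]\le2$.
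\item $\E|q_1-1|\le\|\wt Az\|/\sqrt{v_1}$ and $\sum_{i\ge2}\E(q_i-1)^4\lesssim\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $g_i=(y_i-\wt Az)/\sqrt{v_i}$ are standard Gaussian, and consecutive ones have correlation $\sqrt{1-s}$. For $i\ge2$, the variable $\log q_i=\frac12\langle g_i-g_{i-1},g_i+g_{i-1}\rangle$ therefore has the law of $\sqrt s\langle g,g'\rangle$ for independent standard Gaussians $g,g'$. Hence $\E q_i^k=(1-k^2s)^{-m/2}\le2$ for $|k|\le8$, and $\E(\log q_i)^8\lesssim(ms)^4$. Since $|q-1|\le|\log q|\max\{1,q\}$, Cauchy--Schwarz gives $\E(q_i-1)^4\lesssim m^2s^2$. Also $Nm^2s^2\lesssim m^2s\log v_*=\delta$.

For $i=1$, put $e=\wt Az/\sqrt{v_1}$. Then $q_1=\exp(-\langle e,g_1\rangle-\|e\|^2/2)$. So $\E q_1=1$, $\E[1/q_1]=\exp(\|e\|^2)$, and $\E|q_1-1|=2\,\TV(\cN(-e,I),\cN(0,I))\le\|e\|$.
\end{proof}

\subsection{Expansion}

We use two standard facts about an $\alpha$-strongly log-concave law $P$. Sets at distance $D$ satisfy the first inequality below~\cite{Mau}. Lipschitz functions satisfy the second, by the isoperimetric inequality of~\cite{BL}.
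\begin{equation}\label{eq:facts}
 P(X_0)P(X_1)\le e^{-\alpha D^2/4},\qquad \inf_{\theta\in\R}\E_P|f-\theta|\lesssim\alpha^{-1/2}\,\E_P\|\nabla f\| .
\end{equation}

Fix such a $P$, a level $i$, and a prefix $a$ of depth $j<J$. Let $\mu=\bar P(\cdot\mid a,y_{\le i})$, so that $\mu(\omega)=\mu(x)\Gamma_i(\omega\mid a,x)$. Write $b$ for the prefix of depth $j+1$. For a set $B$ of such prefixes and a set $X\subset\R^d$, we write $B\times X$ for the set of paths with $b\in B$ and $x\in X$.

\begin{lemma}\label{lem:gauss}
Under $\mu$, the endpoint $x$ is $(\alpha+1/\tau_j)$-strongly log-concave. With $\iota=1/\tau_{j+1}-1/\tau_j$, the function $h(x)=\mu(b\in B\mid x)$ satisfies
\[
 h(x)^2\le h(x')\,e^{\iota\|x-x'\|^2},\qquad |h(x)-h(x')|\le\sqrt\iota\,\|x-x'\| .
\]
\end{lemma}

\begin{proof}
Given $x$, the pair $(a,y_{\le i})$ is Gaussian, with mean linear in $x$ and fixed covariance. Let $F_j$ be its Fisher information matrix for $x$. Its information for $z=x+\cN(0,\tau_JI)$ is $I/(\tau_j-\tau_J)+\wt A^\top\wt A/v_i$, where $1/v_0=0$. So on an eigenvector of $\wt A^\top\wt A/v_i$ with eigenvalue $e\ge0$, the matrix $F_j$ acts as $\phi(\tau_j-\tau_J)$, where
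\[
 \phi(t)=\frac{1+et}{\tau_J(1+et)+t}\ge\frac1{\tau_J+t},\qquad
 -\phi'(t)=\frac1{(\tau_J(1+et)+t)^2}\le\frac1{(\tau_J+t)^2}.
\]
The formula extends to $t=0$ and $t=\infty$. Thus $F_j\succeq I/\tau_j$, which proves the first claim, and $F_{j+1}-F_j\preceq\iota I$.

By the chain rule, $F_{j+1}-F_j$ is the Fisher information of the Gaussian family $\mu(b\mid x)$. The members indexed by $x$ and $x'$ are therefore at Mahalanobis distance $D\le\sqrt\iota\|x-x'\|$. Their likelihood ratio has second moment $e^{D^2}$, and their total variation distance is at most $D$. The first inequality follows by Cauchy--Schwarz, and the second is immediate.
\end{proof}

\begin{lemma}[Small sets expand]\label{lem:sse}
If the third inequality of~\eqref{eq:check} holds, then $\mu(B\times X)\le4\max\{\mu(B),\mu(X)\}^{5/4}$.
\end{lemma}

\begin{proof}
Let $e>0$ be the maximum, and let $\alpha'=\alpha+1/\tau_j\ge16\iota$. Put $X_0=\{h\ge\sqrt2\,e^{1/4}\}$ and $X_1=\{h\le2e\}$. Markov's inequality gives $\mu(X_1)\ge1/2$. By Lemma~\ref{lem:gauss}, the distance $D$ between these sets satisfies $\iota D^2\ge\frac12\log(1/e)$, so $\alpha'D^2\ge8\log(1/e)$. Then~\eqref{eq:facts} gives $\mu(X_0)\le2e^2$, and
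\[
 \mu(B\times X)=\E_\mu[h\one_X]\le2e^2+\sqrt2\,e^{1/4}\mu(X)\le4e^{5/4}.\qedhere
\]
\end{proof}

\begin{lemma}[Conductance]\label{lem:cheeger}
With a single checkpoint,
\[
 \min\{\mu(X),1-\mu(X)\}\lesssim(1+\rho)\big(\mu(B\times X^c)+\mu(B^c\times X)\big).
\]
\end{lemma}

\begin{proof}
The last factor equals $\psi=\E_\mu|h-\one_X|$. Let $f$ be $3h-1$ clipped to $[0,1]$. Then $\E|f-\one_X|\le3\psi$. The gradient of $f$ has norm at most $3/\sqrt{\tau_1}$, and it vanishes outside $\{1/3\le h\le2/3\}$, a set of mass at most $3\psi$. By~\eqref{eq:facts}, some constant $\theta$ has $\E|\one_X-\theta|\lesssim(1+(\alpha\tau_1)^{-1/2})\psi\lesssim(1+\rho)\psi$. The left side is at least $\min\{\mu(X),1-\mu(X)\}$.
\end{proof}

\section{The Tempering Walk}\label{app:walk}

In this section we reduce correctness to showing that the walk from a typical path visits the root before it stops.

Fix the measurements, a prefix $a$ of depth $j<J$, and positive weights $c=(c_0,\dots,c_k)$ with $c_0=1$. Define a measure on states by
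\[
 \pi(*)=1,\qquad \pi(i,d\omega)=c_iZ_i\,Q_i(d\omega),
\]
and let $|\pi|$ be its total mass. Let $\mathsf P$ be the one-step kernel of \textsc{Walk}, and let $\mathsf G(\mathsf s,\cdot)$ be the law of its output from state $\mathsf s$. Let $u(\mathsf s)$ be the probability that it visits $*$ before stopping, so $u(*)=1$. Write $u_i=u(i,\cdot)$.

\begin{lemma}\label{lem:green}
The kernels $\mathsf P$ and $\mathsf G$ are reversible for $\pi$, and $\textsc{Resample}(a,k,\cdot)$ is reversible for $Q_k$. Moreover,
\begin{gather}
 \mathsf G(*,\cdot)=\frac{u\,\pi}{\int u\,d\pi},\qquad
 \mathsf G(\mathsf s,\cdot)\ge\frac{u(\mathsf s)\,u\,\pi}{|\pi|},\label{eq:green}\\
 \iint(u(\mathsf s)-u(\mathsf s'))^2\,\pi(d\mathsf s)\,\mathsf P(\mathsf s,d\mathsf s')\le\lambda|\pi| .\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
We prove reversibility by downward induction on the depth. At depth $J$, the likelihood is a function of the prefix, so \textsc{Resample} draws exactly from $Q_k$. At depth $j<J$, Denoise is reversible by induction, and the other moves are reversible by construction. Hence so is $\mathsf G=\lambda\sum_{t\ge0}(1-\lambda)^t\mathsf P^t$. Rejecting the transitions that leave level $k$ preserves reversibility. So does averaging over the weights, since \textsc{Calibrate} sees only $a$ and the measurements.

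The stopping rule is memoryless, so $\mathsf G(\mathsf s,\cdot)\ge u(\mathsf s)\mathsf G(*,\cdot)$, with equality on $\{*\}$. Reversibility then gives $\mathsf G(*,d\mathsf s)=u(\mathsf s)\mathsf G(*,\{*\})\pi(d\mathsf s)$. Normalizing proves~\eqref{eq:green}.

Away from the root, $u=(1-\lambda)\mathsf Pu$. So the left side of~\eqref{eq:energy} equals
\[
 2\int(1-u)(\mathsf Pu-u)\,d\pi=\frac{2\lambda}{1-\lambda}\int u(1-u)\,d\pi\le\lambda|\pi| .\qedhere
\]
\end{proof}

From now on, let
\[
 \beta=L^{-13},\qquad\gamma=L^{-18},\qquad\Lambda=8/\beta^2,\qquad\kappa=\frac1{2(N+2)\Lambda^2}.
\]
Call the weights \emph{balanced} if $1/\Lambda\le c_iZ_i\le\Lambda$ for every $i$. In that case $|\pi|\le(N+2)\Lambda$.

\begin{definition}
Let $j<J$, and let $a$ be the prefix of $\omega$ of depth $j$. The path $\omega$ is \emph{$(j,k)$-reached} if
\[
 \E_c\big[\one\{c\text{ is balanced}\}\,u_k(\omega)\big]\ge1-\delta,\qquad c=\textsc{Calibrate}(a,k).
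\]
Every path is $(J,k)$-reached. This property depends only on $\omega$ and $y_{\le k}$.
\end{definition}

\begin{lemma}\label{lem:minor}
Let $a$ have depth $j\le J$, and let $\omega$ be a $(j,k)$-reached path extending $a$. On the $(j,k)$-reached paths, the law of $\textsc{Resample}(a,k,\omega)$ is at least $\kappa Q_k$.
\end{lemma}

\begin{proof}
This is clear for $j=J$. Otherwise, for balanced weights,~\eqref{eq:green} bounds the law below by $2\kappa\,u_k(\omega)u_k(\omega')Q_k(d\omega')$. If both paths are reached, then $\E_c[\one\{\text{balanced}\}u_k(\omega)u_k(\omega')]\ge1-2\delta\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:convert}
Let $e=\bar p[\omega\text{ is not }(0,N)\text{-reached}]$. Algorithm~\ref{alg} has expected total variation error $O(e+\eps+\delta)$, and it uses $M^{O(J)}$ passes in expectation.
\end{lemma}

\begin{proof}
Fix the measurements and the weights in \textsc{Sample}, and put $\bar u=\one\{\text{balanced}\}\,\E_{Q_N}u_N$. Suppose that $\bar u\ge1/2$. By~\eqref{eq:green}, each run ends at level $N$ with probability at least $\kappa$, and its path then has law $u_NQ_N/\bar u\ge u_NQ_N$. All $T$ runs fail with probability at most $\delta$. So for every value of $\bar u$, the output is within $2(1-\bar u)+\delta$ of the endpoint law of $Q_N$.

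When the path and measurements are drawn from $Q$, the path has conditional law $Q_N$, and it is reached with probability at least $1-e-\eps$. Thus $\E[1-\bar u]\le e+\eps+\delta$. Under $Q$, the laws of $(y,\text{output})$ and $(y,x)$ are therefore within $O(e+\eps+\delta)$. Replacing $Q$ by $\bar p$ moves each law by at most $\eps$. Their distance under $\bar p$ is the expected error.

A walk has expected length at most $1/\lambda$. So a call at one depth makes at most $(N+1)T/\lambda=M^{O(1)}$ steps and recursive calls in expectation, whatever its input. This gives the cost.
\end{proof}

\section{Blocks}\label{app:block}

Fix a prefix $a$ of depth $j<J$, and let $b$ denote the prefix of depth $j+1$. Let $\nu$ be a measure of mass at most $1$ on the paths extending $a$. A \emph{split} of $B\times X$ is a pair of partitions $B=B'\cup B''$ and $X=X'\cup X''$ with
\[
 \nu(B'\times X')>\gamma,\qquad\nu(B''\times X'')>\gamma,\qquad\nu(B'\times X'')+\nu(B''\times X')<\gamma^2 .
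\]
Start from the set of all paths. While some current set has a split, replace it by $B'\times X'$ and $B''\times X''$. This ends after fewer than $1/\gamma$ splits. We call the final sets the \emph{blocks} of $\nu$. Their first factors partition the prefixes, their second factors partition $\R^d$, and the mass outside all blocks is at most $\gamma$.

The inequalities are strict, so we may always take the first available split from fixed countable generating algebras. The blocks then depend measurably on $\nu$. They are used only in the analysis.

\begin{definition}
Measures $\nu_0,\dots,\nu_k$ are \emph{admissible} if each $\nu_i$ is supported on $(j+1,i)$-reached paths and satisfies $\nu_i\le Q_i\wedge\mu_i$, for some probability density of the form $\mu_i(x)\Gamma_i(\omega\mid a,x)$.

A block $S$ of $\nu_0$ is \emph{rooted} if $\nu_0(S)\ge\beta$. For $i\ge1$, a block $S$ of $\nu_i$ is \emph{rooted} if $\beta\le Z_i/Z_{i-1}\le1/\beta$ and some rooted block $S'$ of $\nu_{i-1}$ has $(\nu_i\wedge\nu_{i-1})(S\cap S')\ge\beta$.
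\end{definition}

The main result of this section is the following.

\begin{lemma}\label{lem:rooted}
For admissible measures, the paths that lie in a rooted block of $\nu_k$ but are not $(j,k)$-reached have $\nu_k$-mass at most $L^{-4}$.
\end{lemma}

We first treat fixed weights.

\begin{lemma}\label{lem:fixed}
For admissible measures and balanced weights $c_0,\dots,c_k$, every rooted block $S$ of $\nu_k$ satisfies $\nu_k(S\cap\{u_k<1-4\gamma\})\le4\gamma$.
\end{lemma}

\begin{proof}
Let $D=4\lambda(N+2)\Lambda^2$ and $\zeta=\gamma/(N+1)$. For large $C$ we have $D\le\gamma\zeta^2$ and $2\sqrt{D/\kappa}<\gamma^2\zeta$. We apply~\eqref{eq:energy} to each type of move.

\paragraph{Moves within a level.}
For paths $\omega,\omega'$ with the same endpoint $x$, the flow of Renoise under $Q_i$ is
\[
 Q_i(\omega)\Gamma_i(\omega'\mid a,x)\wedge Q_i(\omega')\Gamma_i(\omega\mid a,x)\ \ge\ \frac{\nu_i(\omega)\nu_i(\omega')}{\mu_i(x)} .
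\]
For paths with the same prefix $b$, Lemma~\ref{lem:minor} shows that the flow of Denoise is at least $\kappa\,\nu_i(\omega)\nu_i(\omega')/Q_i(b)$. Hence
\[
 \int\frac{\nu_i(x)^2}{\mu_i(x)}\Var_{\nu_i}(u_i\mid x)\,dx\le D,\qquad
 \int\frac{\nu_i(b)^2}{Q_i(b)}\Var_{\nu_i}(u_i\mid b)\,db\le\frac D\kappa .
\]
Let $f(x)$ and $g(b)$ be the conditional means of $u_i$ under $\nu_i$. By Cauchy--Schwarz,
\begin{equation}\label{eq:fg}
 \int\big(|u_i-f|+|u_i-g|\big)\,d\nu_i\le2\sqrt{D/\kappa}<\gamma^2\zeta .
\end{equation}

\paragraph{Concentration on a block.}
Let $S=B\times X$ be a block with $\nu_i(S)>4\gamma$. Let $\theta_-$ be minimal with $\nu_i(S\cap\{u_i\le\theta_-\})\ge2\gamma$, and let $\theta_+$ be maximal with $\nu_i(S\cap\{u_i\ge\theta_+\})\ge2\gamma$. Then $u_i$ lies in $I_S=[\theta_-,\theta_+]$ on all of $S$ except mass $4\gamma$. We claim that $|I_S|\le3\zeta$.

Suppose not. For a threshold $\theta$, put $B'=B\cap\{g\le\theta\}$ and $X'=X\cap\{f\le\theta\}$. A path lies in $B'\times X''$ or $B''\times X'$ only if $\theta$ is between $f$ and $g$. By~\eqref{eq:fg} and averaging, these paths have mass less than $\gamma^2$ for some $\theta\in[\theta_-+\zeta,\theta_-+2\zeta]$. Also by~\eqref{eq:fg}, both $f$ and $g$ are within $\zeta$ of $u_i$ outside mass $\gamma^2$. So $B'\times X'$ and $B''\times X''$ each have mass at least $2\gamma-\gamma^2>\gamma$. This is a split of $S$, a contradiction.

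\paragraph{Moves between levels.}
The Up and Down moves give
\[
 \int(1-u_0)^2\,dQ_0\le D,\qquad\int(u_i-u_{i-1})^2\,d(Q_i\wedge Q_{i-1})\le D .
\]
So each of these differences is at most $\zeta$ in absolute value outside mass $\gamma$. Recall that $\beta>9\gamma$. For a rooted block $S$ at level $0$, the interval $I_S$ therefore meets $[1-\zeta,1]$. If $S$ is rooted through $S'$, then some path in $S\cap S'$ has $u_i\in I_S$, $u_{i-1}\in I_{S'}$ and $|u_i-u_{i-1}|\le\zeta$. By induction, a rooted block at level $i$ has $\min I_S\ge1-4(i+1)\zeta\ge1-4\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rooted}]
We may assume that level $k$ has a rooted block. Then so does every lower level, and $\beta\le Z_i/Z_{i-1}\le1/\beta$ for $1\le i\le k$.

We show by induction on $i$ that \textsc{Calibrate} leaves $c_iZ_i\in[1/4,8/\beta]$, except with total probability $\gamma$. We have $c_0Z_0=1$. At stage $i$, the initial choice $c_i=c_{i-1}$ gives $c_iZ_i\in[\beta/4,8/\beta^2]$, so the weights are balanced. Lemma~\ref{lem:fixed}, applied with top level $i$, gives $\E_{Q_i}u_i\ge\beta/2$. By~\eqref{eq:green}, the probabilities of ending at level $i$ and at $*$ are both at least $\beta\kappa$, and their ratio is $c_iZ_i\E_{Q_i}u_i$. A Chernoff bound shows that both counts are within a factor $2$ of their means, except with probability $\gamma/N$. After the update, $c_iZ_i$ is then within a factor $4$ of $1/\E_{Q_i}u_i\in[1,2/\beta]$, as required.

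There are at most $1/\beta$ rooted blocks at level $k$. By Lemma~\ref{lem:fixed}, the integral of $1-\E_c[\one\{\text{balanced}\}u_k]$ over their union against $\nu_k$ is at most $\gamma+4\gamma+4\gamma/\beta\le9L^{-5}$. Markov's inequality and $L\ge9/\delta$ finish the proof.
\end{proof}

\section{Theoretical Analysis of Algorithm~\ref{alg}}\label{app:main}

\subsection{Priors Under an Envelope}

Let $\mathcal E_j$ be the event that $\omega$ is $(j,i)$-reached for every $0\le i\le N$. The next lemma bounds the loss at one depth. The bound does not depend on how much has been lost at greater depths.

\begin{lemma}\label{lem:step}
Let $P$ be $\alpha$-strongly log-concave, and let $\chi\le Q\wedge\bar P$ be a measure on tame paths. With checkpoints satisfying~\eqref{eq:check}, every $j<J$ has $\chi[\mathcal E_{j+1}\setminus\mathcal E_j]\lesssim N/L$.
\end{lemma}

\begin{proof}
For a prefix $a$ of depth $j$, let $W_i$ be the integral of $\ell_i(\omega)(Q+\bar P)(\omega)$ over the extensions of $a$. On these extensions define
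\[
 \nu_i(\omega)=\frac{\chi(\omega)\ell_i(\omega)}{W_i}\,\one\{\omega\text{ is }(j+1,i)\text{-reached}\}.
\]
These measures are admissible, with $\mu_i=\bar P(\cdot\mid a,y_{\le i})$, and $\nu_i$ depends only on $(a,y_{\le i})$. For any event $F$ determined by $(\omega,y_{\le i})$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
 \chi[F\cap\mathcal E_{j+1}]\le\int\nu_i(F)\,(Q+\bar P)(da,dy_{\le i})\le2\sup_{a,\,y_{\le i}}\nu_i(F).
\end{equation}
We now check four properties at each level $i$. On $\mathcal E_{j+1}$, each fails on a set of $\chi$-mass $O(1/L)$.

\paragraph{1. The path lies in a large block.}
Call a block $S$ of $\nu_i$ \emph{large} if $\nu_i(S)\ge L^{-5}$. By Lemma~\ref{lem:sse} and $\nu_i\le\mu_i$,
\[
 \sum_{S=B\times X}\nu_i(S)^{4/5}\le4\sum_{S=B\times X}\big(\mu_i(B)+\mu_i(X)\big)=8 .
\]
So the blocks that are not large have total mass at most $8/L$. The mass outside all blocks is at most $\gamma$. Apply~\eqref{eq:bayes}.

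\paragraph{2. Consecutive levels are comparable.}
For $i\ge1$ we require
\[
 q_i\ge1/L,\qquad W_{i-1}/W_i\le L,\qquad 1/L\le Z_i/Z_{i-1}\le L^2 .
\]
The first follows from Lemma~\ref{lem:sched}(a) and Markov's inequality. The ratios $Z_{i-1}/Z_i$ and $W_{i-1}/W_i$ are the conditional means of $q_i$ given $(a,y_{\le i})$ under $Q$ and $(Q+\bar P)/2$, respectively. Both measures dominate $\chi$, so each ratio exceeds $L$ on mass at most $2/L$. Finally, if $Z_i/Z_{i-1}>L^2$, then $Q_i[q_i\ge1/L]\le LZ_{i-1}/Z_i<1/L$. So the last inequality fails while the first holds on mass at most $1/L$.

\paragraph{3. Consecutive blocks overlap.}
For $i\ge1$, let $V_i$ be the set of $(j+1,i-1)$-reached paths with $q_i\ge1/L$. There are at most $L^{10}$ pairs of a large block $S'$ of $\nu_{i-1}$ and a large block $S$ of $\nu_i$. So the sets $S\cap S'\cap V_i$ of $\nu_i$-mass less than $L^{-11}$ have total mass at most $1/L$. We require that $\omega$ lie in none of them, and apply~\eqref{eq:bayes}.

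\paragraph{4. A path in a rooted block is reached.}
We require that $\omega$ be $(j,i)$-reached if it lies in a rooted block of $\nu_i$. Apply Lemma~\ref{lem:rooted} and~\eqref{eq:bayes}.

\medskip
Suppose that $\mathcal E_{j+1}$ and all four properties hold at every level. Let $S_i$ be the large block containing $\omega$ at level $i$. Then $S_0$ is rooted. On $V_i$ we have $\nu_{i-1}\ge q_i(W_i/W_{i-1})\nu_i\ge\nu_i/L^2$. Since $\omega\in S_i\cap S_{i-1}\cap V_i$, property~3 gives
\[
 (\nu_i\wedge\nu_{i-1})(S_i\cap S_{i-1})\ge L^{-13}=\beta .
\]
By induction every $S_i$ is rooted, and property~4 gives $\mathcal E_j$. Summing the failure masses over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\chi$ be the restriction of $Q\wedge\bar p\wedge\sum_k\bar P_k$ to tame paths. The measure $\bar p-\chi$ has mass at most $\eps+\Delta+2\delta^2$. Write $\chi=\sum_k\chi_k$, where $\chi_k=\chi\bar P_k/\sum_l\bar P_l\le Q\wedge\bar P_k$.

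The event $\mathcal E_J$ always holds, and the events $\mathcal E_j$ do not depend on the envelope. Summing Lemma~\ref{lem:step} over $k$ and $j$ gives $\chi[\mathcal E_0^c]\lesssim KJN/L\le\delta$. Hence $\bar p[\mathcal E_0^c]\lesssim\eps+\Delta+\delta$, and Lemma~\ref{lem:convert} completes the proof.
\end{proof}

\subsection{Mixtures of Strongly Log-Concave Distributions}

With a single checkpoint, Lemma~\ref{lem:sse} is unavailable. We show instead that each component has one block carrying most of its mass, at all levels simultaneously.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $G=\{Q\ge\bar p/4\}$. Outside $G$ we have $(\sqrt Q-\sqrt{\bar p})^2\ge\bar p/4$, so $\bar p(G^c)\le4\eps^2$. The components with $w_k<\delta/K$ have total weight at most $\delta$, and we discard them. Fix another component $P$. Then $Q\ge\bar P/L$ on $G$.

Draw the path and measurements from $\bar P$. Let $\mu_i=\bar P(\cdot\mid y_{\le i})$, $\varphi_i=\mu_i(G^c)$ and $Z_i'=\int\ell_i\,d\bar P$. For a small constant $c_1$, consider the event $\mathcal F$ that, for all $i$,
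\[
 \varphi_i\le\frac{c_1}{1+\rho},\qquad Z_i\le LZ_i',\qquad \E_{\mu_i}|q_i-1|\le\frac1{10}\quad(i\ge1).
\]
The sequence $\varphi_i$ is a martingale with mean $\bar P(G^c)$. The ratio $Z_i/Z_i'$ is the likelihood ratio of $y_{\le i}$ under $Q$ and $\bar P$, so it has mean $1$. Doob's inequality, Markov's inequality and Lemma~\ref{lem:sched}(b) give
\begin{equation}\label{eq:F}
 \bar P[\mathcal F^c]\lesssim(1+\rho)\bar P(G^c)+\delta+\E_{\bar P}\|\wt Az\|/\sqrt{v_1}.
\end{equation}

Assume $\mathcal F$. Then $\nu_i=\mu_i\one_G/L^2\le Q_i$. These measures are admissible, because every path is $(1,i)$-reached. The $\mu_i$-mass outside the blocks of $\nu_i$ is at most $\psi_i=\varphi_i+L^2\gamma$.

Take any collection of blocks, and let $B$ and $X$ be the unions of their first and second factors. The sets $B\times X^c$ and $B^c\times X$ avoid all blocks. By Lemma~\ref{lem:cheeger}, $\mu_i(X)$ is within $O((1+\rho)\psi_i)$ of $0$ or $1$. Adding the blocks one at a time, the mass must jump from near $0$ to near $1$. So some block $S_i$ has
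\[
 \mu_i(S_i^c)\lesssim(1+\rho)\psi_i .
\]
This is at most $1/10$ when $c_1$ is small and $C$ is large.

Since $\mu_{i-1}\propto q_i\mu_i$, the last condition in $\mathcal F$ gives $\TV(\mu_i,\mu_{i-1})\le1/10$ and $Z'_{i-1}/Z'_i\in[0.9,1.1]$. Hence $(\nu_i\wedge\nu_{i-1})(S_i\cap S_{i-1})\ge1/(2L^2)$, and likewise $\nu_0(S_0)\ge1/(2L^2)$. Also $Z_i\ge(1-\varphi_i)Z_i'/L$, so $Z_i/Z_{i-1}$ is within a factor $3L^2$ of $1$. Thus every $S_i$ is rooted. By Lemma~\ref{lem:rooted},
\[
 \mu_N[\omega\text{ is not }(0,N)\text{-reached}]\lesssim(1+\rho)\psi_N+L^{-2}\lesssim(1+\rho)\varphi_N+\delta .
\]

Taking expectations, the $\bar P$-probability of not being reached obeys the bound in~\eqref{eq:F}. Sum over the components with weights $w_k$, using $\sum_kw_k\bar P_k\le\bar p$ and $\E_{\bar p}\|\wt Az\|\le\delta\sqrt{v_1}$. The $\bar p$-probability of not being reached is $O((1+\rho)\eps^2+\Delta+\delta)$. Lemma~\ref{lem:convert} with $J=1$ completes the proof.
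\end{proof}

\subsection{Gaussian Measurement}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We apply the previous theorems to the prior $p_{x_0}=p(\cdot\mid x_0)$.

\paragraph{A model for $p_{x_0}$.}
Identify $x_0$ with $x_{\sigma^2}$, and run the model from there. For each grid level $t<\sigma^2$, change variables to
\[
 t'=\frac{t\sigma^2}{\sigma^2-t},\qquad x'_{t'}=\frac{\sigma^2x_t-t\,x_0}{\sigma^2-t}.
\]
Computing covariances shows that, under $\bar p$, the process $x'_{t'}-x$ is a Brownian motion independent of $(x,x_0)$. So we have a model for $p_{x_0}$ on the grid of values $t'$.

Let $\eps(x_0)$ be its error. Marginalizing does not increase Hellinger distance. So replacing the model's law of $x_{\sigma^2}$ by the true one moves the model by at most $\eps$, and the triangle inequality gives $\E\,\eps(x_0)^2\le4\eps^2$.

The new grid has a level in $[32\sigma^2,39\sigma^2]$, and $32\sigma^2=16/\alpha$. Below that level $d\log t'/d\log t=1+t'/\sigma^2\le40$, so its consecutive ratios are at most $1.001^{40}<1.05$. Its last level is at most $2t_n$. It therefore contains checkpoints satisfying~\eqref{eq:check}. After translating $x_0$ to the origin, the second moment of $p_{x_0}$ is at most $\sigma^2d/\delta$ with probability $1-\delta$.

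\paragraph{An envelope for $p_{x_0}$.}
Let $B=B(x_0,R/2)$. By Gaussian concentration, $\Delta(x_0)=p_{x_0}(B^c)$ has mean at most $\delta$. If $x\in B$, then $B\subset B(x,R)$. So with probability $1-2\delta$ there is a concave $f$ with $|\log p(u)-\|u\|^2/4\sigma^2-f(u)|\le H$ for all $u\in B$. The density
\[
 P(u)\propto\one_B(u)\exp\Big(f(u)+\frac{\|u\|^2}{4\sigma^2}-\frac{\|u-x_0\|^2}{2\sigma^2}\Big)
\]
is $1/(2\sigma^2)$-strongly log-concave, and $p_{x_0}\le e^{2H}P$ on $B$. If $H=0$, then also $p_{x_0}\ge(1-\Delta(x_0))P$. Apply Theorem~\ref{thm:main} or Theorem~\ref{thm:poly}, and average over $x_0$.
\end{proof}

\subsection{Compressed Sensing}

\begin{proof}[Proof of Corollary~\ref{cor:cs}]
As in~\cite{XGP}, add $\cN(0,\sigma^2I_d)$ to the estimate and use the result $x_0'$ as the warm start. Gaussians of covariance $\sigma^2I$ whose means are within $\delta\sigma$ have total variation distance at most $\delta$. So the law of $(y,x_0')$ is within $2\delta$ of that of $(y,x_0)$ for a true Gaussian warm start $x_0$. With the latter input, Theorem~\ref{thm:local} bounds the distance between the laws of $(y,\text{output})$ and $(y,x)$. With the former input it is larger by at most $2\delta$. This distance is the expected error from $p(x\mid y)$.
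\end{proof}

\section{Why a Smaller Radius Fails}\label{app:lower}

In this section we prove Theorem~\ref{thm:lower}. Let $k=d/2$. Draw $K=500^d$ centers $\theta_l\sim\cN(0,I_d)$ independently, and let $p$ be the uniform mixture of the $\cN(\theta_l,w^2I)$. Let $\theta^*$ be the center that generates $x$. Until the last step, all expectations include the centers. We will use the following volume bound: a Gaussian in $\R^k$ with covariance at least $I/2$ gives any ball of radius $\varrho\sqrt k$ probability at most $(3\varrho)^k$.

\paragraph{The score estimates.}
At level $t$, write $v=w^2+t$. The true score is $(\bar\theta(u)-u)/v$, where $\bar\theta(u)$ is the posterior mean of the center given $x_t=u$. We replace $\bar\theta$ by $\wh\theta$, defined as follows.
\begin{itemize}
\item If $v\ge1/400$, then $\wh\theta(u)=u/(1+v)$.
\item Otherwise, $\wh\theta(u)$ is the posterior mean over those centers whose two halves are each within $\sqrt k/10$ of the corresponding half of $u$. If there is none, $\wh\theta(u)=u$.
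\end{itemize}

\paragraph{Accuracy.}
If $v<1/400$, the event $F$ that $\theta^*$ is excluded has probability at most $2e^{-k/2}$. We have $\bar\theta-\wh\theta=\E[\one_F(\theta^*-\wh\theta)\mid x_t,\theta_1,\dots,\theta_K]$ and $\|\wh\theta(u)-u\|\le\sqrt d/10$. So $\E\|\bar\theta-\wh\theta\|^2\le e^{-\Omega(d)}$ by Cauchy--Schwarz.

If $v\ge1/400$, let $\phi_v$ be the density of $\cN(0,vI_d)$, and let $p_t$ be that of $x_t$. Then
\[
 p_t(u)\big(\bar\theta(u)-\wh\theta(u)\big)=\frac{\phi_{1+v}(u)}K\sum_lY_l,\qquad
 Y_l=\frac{\phi_v(u-\theta_l)}{\phi_{1+v}(u)}\Big(\theta_l-\frac u{1+v}\Big).
\]
For fixed $u$, the $Y_l$ are independent and centered. In the variables $(\theta,u/\sqrt{1+v})$, the measure $\phi_1(\theta)\phi_v(u-\theta)^2\,d\theta\,du/\phi_{1+v}(u)$ is $(1+1/v)^d$ times a centered Gaussian of covariance at most $4(1+1/v)I$. So for $u\sim\phi_{1+v}$ we get $\E\|Y_1\|^2\le8d\cdot401^{d+1}$. Hence
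\[
 \E\|\bar\theta-\wh\theta\|\le\big(\E\|Y_1\|^2/K\big)^{1/2}\le e^{-\Omega(d)}.
\]
Jensen's inequality gives $\E\|\bar\theta-\wh\theta\|^3\le\E\|\theta^*-\wh\theta\|^3\lesssim d^{3/2}$. By Cauchy--Schwarz, the second moment is again $e^{-\Omega(d)}$. Since $v\ge w^2$, the expected squared score error is $e^{-\Omega(d)}$, uniformly in $t$.

\paragraph{Local log-concavity.}
By the volume bound, there is a constant $c_2>0$ such that, with probability $1-e^{-d}$, the first half of every other center is at distance at least $10c_2\sqrt d$ from that of $\theta^*$. Choose $w$ small in terms of $c_2$. Then $\|x-\theta^*\|\le c_2\sqrt d$ with probability $1-e^{-\Omega(d)}$.

On these events, let $u\in B(x,c_2\sqrt d)$. Another center $\theta_l$, at distance $D_l$ from $\theta^*$, satisfies $\|u-\theta_l\|^2-\|u-\theta^*\|^2\ge D_l^2/2$. The posterior covariance $V(u)$ of the center at $u$ therefore has norm at most
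\[
 \sum_{\theta_l\ne\theta^*}D_l^2e^{-D_l^2/4w^2}\le8w^2Ke^{-100c_2^2d/8w^2}\le w^2 .
\]
So $\nabla^2\log p(u)=V(u)/w^4-I/w^2\preceq0$.

\paragraph{Queries.}
With probability $1-e^{-\Omega(d)}$, the center whose first half is nearest to $y$ is $\theta^*$. Let $X(y)$ be the set of points whose second half is within $\sqrt k/10$ of the second half of that nearest center. Then $x\in X(y)$ with probability $1-e^{-\Omega(d)}$. So the posterior, with or without $x_0$, gives $X(y)$ this expected mass.

Reveal to the algorithm $x_0$, $y$, all other centers, and the first half of $\theta^*$. The second half of $\theta^*$ is still Gaussian with covariance at least $I/2$. Run the algorithm with $\theta^*$ omitted from the oracle. Its queries and output are then conditionally independent of that second half. By the volume bound, each has its second half within $\sqrt k/10$ of it with probability at most $0.3^k$. If none does, the run with the true oracle is identical. So the output lies in $X(y)$ with probability at most $(e^{cd}+1)\,0.3^k+e^{-\Omega(d)}$.

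Finally, $\E\|x\|^2\le2d$. For small $c$, Markov's inequality and a union bound over the grid give one choice of centers for which all the claims hold. \qed

\end{document}
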